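# Coresets for Poisson regression without domain shifting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coresets for Poisson regression with $p$th-root-link. Lie and Munteanu keep the extreme points of the data and approximate the loss on a shifted domain that avoids its logarithmic singularity. We ask what the convex hull allows if nothing is shifted, and show that the answer is determined by its number of faces. Suppose the hull has $F$ faces, and let $N=\sum_i\max\{1,y_i\}$. For every $p\ge1$, there is a $(1\pm\varepsilon)$-coreset of size $O_p(\varepsilon^{-2}F\log N)$ that is valid for all feasible parameters. It needs no complexity parameter and no separation of the data from the boundary. For every polytope and all $N\ge20F^3$, we prove an $\Omega(F\log N)$ lower bound, which also holds in bits against arbitrary data structures. At constant accuracy the optimal size is thus $\Theta(F\log N)$, with constants independent of the dimension and the polytope.

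## 1 Introduction

A coreset replaces a large dataset by a few weighted points with nearly the same loss at every parameter. We consider rows $x_1,\dots,x_n\in\{1\}\times\mathbb R^{d-1}$ of a matrix $X$, with counts $y_i\in\mathbb N_0$. The negative log-likelihood of the Poisson model with $p$th-root-link is
$$f(X\beta)=\sum_{i=1}^n g_{y_i}(x_i\beta),\qquad g_y(z)=z^p-py\log z+\log(y!).$$
Write $D(\eta)=\{\beta: x_i\beta>\eta\text{ for all }i\}$, so that $D(0)$ is the feasible domain. For $w\in\mathbb R^n$, let $f_w(X\beta)=\sum_iw_ig_{y_i}(x_i\beta)$. We call $w\ge0$ a *full $\varepsilon$-coreset* if
$$\forall\beta\in D(0):\quad |f_w(X\beta)-f(X\beta)|\le\varepsilon f(X\beta).$$
Its size is the number of nonzero weights.

Lie and Munteanu [9] showed that $n$ points on a circle admit no sublinear full coreset. For $p\in\{1,2\}$, they therefore work on $D(\eta)$ with $\eta>0$, assume a small complexity parameter $\rho$, and store the extreme points to enforce feasibility. They expect the shift to be necessary even when the extreme points are kept [9, Section 1.2]. Their reason is that $\Omega(n)$ further points may lie arbitrarily close to the boundary of the hull and have high sensitivity.

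On the circle, however, every point is extreme. This leads to our question: *given the convex hull of the data, how large must a full coreset be?*

### 1.1 Our contributions

Let $P$ be the convex hull of the rows, and let $F$ count its faces, including $\emptyset$ and $P$.

1. For every real $p\ge1$, full coresets of size $O_p(\varepsilon^{-2}F\log N)$ exist, and the total sensitivity on $D(0)$ is $O_p(F\log N)$ (Theorem 4.1). Points near the boundary thus cost only a logarithmic factor, however close they are.
2. These coresets give feasible $(1+O(\varepsilon))$-approximate solutions (Corollary 4.2). This includes $p\ge3$, where the shifting analysis of [9] fails.
3. For every polytope, both bounds of Theorem 4.1 are optimal up to constants when $p$ and $\varepsilon$ are fixed and $N\ge20F^3$ (Theorem 6.1 and Corollary 6.2).
4. Gaussian covariates in fixed dimension admit polylogarithmic full coresets. Data in a simplex can require $\Omega(2^d\log N)$ points, although only $d$ points are extreme (Section 5).

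### 1.2 Our techniques

The feasible parameters form a cone dual to $P$. At each of $O(\log N)$ scales, we choose one central vector for each face. As in a barycentric subdivision, any parameter is a positive combination of these vectors along a chain of faces. The negative logarithm turns that sum into a minimum, up to a small additive error. The points responsible for the singular part of the loss are then captured by $O(F\log N)$ fixed sets.

Sensitivity sampling would lose a VC dimension factor and a further logarithm. We use iterated partial coloring instead, with one convex constraint per set. The main step is to bound the Gaussian width of each constraint by an absolute constant. This rests on two observations. Precision $1/k$ requires only $O(k)$ faces of the chain. Moreover, in the relevant metric, each of our sets overlaps substantially with only $\mathrm{poly}(k)$ others.

For the lower bound, we place $\Theta(\log n)$ groups of points near every nonempty proper face, so that each group dominates the loss at some query.

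### 1.3 Related work

The closest work is [9]. Its domain shift was later adopted for transformation models [4]. The sensitivity framework originates in [8], and impossibility results for the log-link appear in [11]. The near-linear sparsifiers of [7] cover many generalized linear models, but their hypotheses exclude losses with a singularity.

Several of our tools are borrowed. Barycentric spanners are from [2], and the peeling argument in Lemma 3.3 follows Varadarajan and Xiao [14]. Sparsification by repeated partial coloring follows Reis and Rothvoss [12]. We implement it using Giannopoulos's argument [5] and Royen's inequality [13].

## 2 Preliminaries and the Poisson $p$th-root-link model

Deleting redundant columns, we assume that $X$ has rank $d$. If $d=1$, three weighted points reproduce $f$ exactly by Carathéodory's theorem. So let $d\ge2$. Then $N\ge n\ge d$ and $F\ge2^d$. We write $C$ for absolute constants and $C_p$ for constants depending only on $p$. Vector inequalities, maxima and products $\circ$ are coordinatewise.

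Let $I_0=\{i:y_i=0\}$ and $I_+=[n]\setminus I_0$. Give row $i$ the *mass* $\mu_i=\max\{1,y_i\}$, and put $\mu(A)=\sum_{i\in A}\mu_i$. We represent a parameter $\beta$ by the vector $t$ with
$$t_i=x_i\beta/\mu_i^{1/p}.$$
These vectors form a $d$-dimensional space $V\subseteq\mathbb R^n$. We also use $W=V+\mathbb R\mathbf 1$. For $\beta\in D(0)$, set $\ell_i=-\log t_i$.

Let $k_0$ be the power of two in $[d^2,2d^2)$, and define
$$\delta_0=\log(3k_0^4),\qquad v_0=8k_0\delta_0,\qquad \Lambda=v_0d^{p+2},$$
$$\phi(z)=z^p-1-p\log z,\qquad \psi(z)=\phi(z)-p(-\log z-v_0)_+ .$$
For $i\in I_0$, the loss is $t_i^p$, and we put $\kappa_i=0$. For $i\in I_+$, we put $\kappa_i=y_i-y_i\log y_i+\log(y_i!)\ge0$, so that
$$g_{y_i}(x_i\beta)=\kappa_i+\mu_i\phi(t_i)=\kappa_i+\mu_i\psi(t_i)+p\mu_i(\ell_i-v_0)_+. \tag{1}$$

We cut the last, singular term into windows. Let $\operatorname{cl}(z)=\min\{1,(z-1)_+\}$. For $v\in\mathcal V=\{v_0,2v_0,4v_0,\dots\}$, define $h_{t,v}(i)=\operatorname{cl}(\ell_i/v)$ on $I_+$ and $h_{t,v}(i)=0$ on $I_0$. Then
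$$(\ell_i-v_0)_+=\sum_{v\in\mathcal V}v\,h_{t,v}(i)\qquad(i\in I_+). \tag{2}$$
The error allowed in window $v$ will be proportional to $T^*_t(v)$, defined by
$$H(t)=\sum_{i=1}^n\mu_i(t_i-2)_+,\qquad T_t(\delta)=2\mu\{i\in I_+:\ell_i\ge\delta\}+e^{-\delta}H(t),$$
$$T_t^*(v)=\max_{k\in\{1,2,4,\dots,k_0\}}k^{-2}\,T_t\Big(\frac v{8k}\Big).$$
The next two lemmas let us charge errors to the loss.

**Lemma 2.1.** For all $\beta\in D(0)$, we have $\sum_{v\in\mathcal V}v\,T_t^*(v)\le128f(X\beta)$.

**Lemma 2.2.** For all $z>0$,
$$\int_0^\infty|\psi'(x)|\,\mathbf 1\big[|x-1|<2d|z-1|\big]\,dx\le C_pv_0d^{p+1}\phi(z).$$

## 3 Coreset construction

A *level* is a power of two $m$ with $1\le m\le2k_0^2N$. There are $O(\log N)$ levels. A *spanner* of a compact set is a basis of its linear span, chosen from the set, in which every element of the set has coefficients in $[-1,1]$. A basis of maximum volume has this property by Cramer's rule [2].

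### 3.1 Approximating the logarithm by faces

For a level $m$ and a face $G$ of $P$, consider the compact convex sets
$$K_m=\{t\in V:t\ge0,\ H(t)\le m/k_0^4\},\qquad K_{G,m}=\{t\in K_m:t_i=0\text{ whenever }x_i\in G\}.$$
Let $\nu_{G,m}$ be the sum of a spanner of $K_{G,m}$, divided by $d$. In particular, $\nu_{P,m}=0$. Since $K_{G,m}$ contains $0$ and consists of nonnegative vectors,
$$\nu_{G,m}\in K_{G,m},\qquad t\le d\,\nu_{G,m}\quad\text{for all }t\in K_{G,m}. \tag{3}$$
These $F$ vectors describe every element of $K_m$, however small its coordinates are.

**Lemma 3.1.** Let $t\in K_m$ and $1=\theta_0>\theta_1>\dots>\theta_L>0$. Write $\nu_G=\nu_{G,m}$. There are faces $G_1,\dots,G_L$ such that
$$\theta_l\nu_{G_l}\le t\le d^2\max\{\nu_{G_l},\theta_l\nu_\emptyset\}\quad\text{for all }l\in[L],$$
$$t\le d^2\max\{\theta_0\nu_{G_1},\dots,\theta_{L-1}\nu_{G_L},\theta_L\nu_\emptyset\}.$$

Let $A_{G,m}$ be the largest set of the form $\{i\in I_+:\nu_{G,m}(i)\le c\}$, $c\in\mathbb R$, whose mass is less than $m$. Informally, it contains the points closest to $G$. We also need the exceptional set $Z_m=\{i:\nu_{\emptyset,m}(i)>3\}$. It satisfies $\mu(Z_m)\le H(\nu_{\emptyset,m})\le m/k_0^4$.

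**Lemma 3.2.** Let $\beta\in D(0)$, $v\in\mathcal V$ and $k\in\{1,2,4,\dots,k_0\}$. Let $m>T_t(v/(8k))$ be a level. There are faces $G_1,\dots,G_{4k}$ with the following properties.

(i) The function $h_{t,v}$ vanishes outside $A_{G_1,m}$.

(ii) Given any $S\subseteq[4k]$, let $b_l=(-\log\nu_{G_l,m})_+$ for $l\in S$, and $b_l=0$ otherwise, with $-\log0=\infty$. Then
$$\hat h=\operatorname{cl}\Big(\min_{l\in[4k]}\Big(\frac l{2k}+\frac{b_l}v\Big)\Big)$$
differs from $h_{t,v}$ by at most $2/k$ at each $i\in I_+$ outside $Z_m\cup\bigcup_{l\notin S}A_{G_l,m}$.

### 3.2 Bounding the error by seminorms

The nonsingular terms need only two more sets per level.

**Lemma 3.3.** For $I\in\{I_0,I_+\}$ and every level $m$, there is $B_{I,m}\subseteq I$ with $\mu(B_{I,m})\le2dm$ such that
$$\mu\{j\in I:2d|r_j|\ge|r_i|\}\ge m\qquad\text{for all }r\in W,\ i\in I\setminus B_{I,m}.$$
In particular, $B_{I,m}=I$ when $m>N$.

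For a nonempty set $A$, let $\pi_A(i)=\mu_i\mathbf 1_A(i)/\mu(A)$. Form a list of probability vectors with the following entries:

- $\pi_{A_{G,m}}$ for each pair $(G,m)$, and $\pi_{Z_m}$ for each $m$;
- $\lceil d\Lambda^2\rceil$ copies of $\pi_{B_{I,m}}$ for each pair $(I,m)$;
- $\kappa/\|\kappa\|_1$.

Here and below, items belonging to an empty set or to $\kappa=0$ are omitted. Let $M$ be the length of the list and $s\in\mathbb R^n_{>0}$ its sum. Since $d\Lambda^2\le C_p2^d\le C_pF$,
$$\sum_is_i=M\le C_pF\log N. \tag{4}$$

For levels $m\le2N$, let $\mathcal H_{G,m}$ consist of $0$ and all windows $h_{t,v}$ that vanish outside $A_{G,m}$ and satisfy $T_t^*(v)<m$. For $\chi\in\mathbb R^n$, define
$$\|\chi\|_\kappa=\frac{|\langle\chi,\kappa\rangle|}{\|\kappa\|_1},\qquad \|\chi\|_{I,m}=\Lambda\max_{r\in W}\Big|\sum_{i:r_i>0}\chi_i\pi_{B_{I,m}}(i)\Big|,$$
$$\|\chi\|_{G,m}=\frac1m\sup_{h\in\mathcal H_{G,m}}\Big|\sum_i\chi_i\mu_ih(i)\Big|.$$
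We call these the *test seminorms*. There are at most $M$ of them, and we denote their maximum by $\|\chi\|_*$.

**Lemma 3.4.** For all $\chi\in\mathbb R^n$ and $\beta\in D(0)$, we have $|f_\chi(X\beta)|\le C_p\|\chi\|_*f(X\beta)$.

### 3.3 Combining the results by partial coloring

For $\sigma>0$, call $u\in\mathbb R^n_{\ge0}$ *$\sigma$-light* if $u_is_i\le\sigma$ for all $i$ and $\langle u,\pi\rangle\le2$ for every $\pi$ in the list. The following estimate keeps the dimension out of our final bound.

**Lemma 3.5.** Let $\xi$ be a standard Gaussian vector and let $u$ be $\sigma$-light. Every test seminorm satisfies $\mathbb E\|\xi\circ u\|\le C\sqrt\sigma$.

Partial coloring turns these separate estimates into a simultaneous guarantee.

**Lemma 3.6.** For $\varepsilon\in(0,1]$, there is $w\ge0$ with at most $CM/\varepsilon^2$ nonzero entries and $\|w-\mathbf 1\|_*\le\varepsilon$.

## 4 Main approximation result

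The sensitivity of row $i$ is $\varsigma_i=\sup_{\beta\in D(0)}g_{y_i}(x_i\beta)/f(X\beta)$.

**Theorem 4.1.** Let $p\ge1$ and $\varepsilon\in(0,1/2]$. Every dataset whose convex hull has $F$ faces has a full $\varepsilon$-coreset of size at most $C_p\varepsilon^{-2}F\log N$. Moreover, $\sum_i\varsigma_i\le C_pF\log N$.

**Corollary 4.2.** Within the same size bound, the coreset can be chosen to have convex hull $P$. Its feasible domain is then exactly $D(0)$. Every $(1+\varepsilon)$-approximate minimizer of its loss is a $(1+O(\varepsilon))$-approximate minimizer of $f$.

## 5 Faces of the convex hull

Known face counts now translate into coreset bounds. The matching lower bounds below follow from Corollary 6.2, for fixed $p,\varepsilon$ and $N\ge20F^3$.

**Few extreme points.** Fix $d\ge3$ and suppose there are $n_{\rm ext}$ extreme points. The upper bound theorem [10] gives $F=O_d(n_{\rm ext}^{\lfloor(d-1)/2\rfloor})$, and cyclic polytopes attain this order. The optimal size is therefore $\Theta_d(n_{\rm ext}^{\lfloor(d-1)/2\rfloor}\log N)$. With up to three covariates, a full coreset costs only a logarithmic factor more than storing the extreme points. With four, the dependence on $n_{\rm ext}$ becomes quadratic.

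**Simplices and boxes.** If $P$ is a simplex, the optimal size is $\Theta(2^d\log N)$. If $P$ is a box, it is $\Theta(3^d\log N)$. Some restriction, such as a shift, thus remains necessary for bounds polynomial in $d$ and $\log N$.

**Gaussian covariates.** For fixed $d$, the hull of $n$ independent standard Gaussian points in $\mathbb R^{d-1}$ has $O_d(\log^{(d-2)/2}n)$ faces in expectation [1, 3]. For arbitrary counts bounded by a fixed polynomial in $n$, we obtain full coresets of expected size $O_{d,p}(\varepsilon^{-2}\log^{d/2}n)$.

## 6 Lower bounds

An estimate $\Sigma$ has *distortion* $\alpha\ge1$ if $f(X\beta)\le\Sigma(\beta)\le\alpha f(X\beta)$ on $D(0)$. As in the circle example of [9], our queries nearly touch the hull. We use faces of all dimensions, and many distances from each.

**Theorem 6.1.** Let $P\subset\{1\}\times\mathbb R^{d-1}$ be any polytope of dimension $d-1\ge1$ with $F$ faces. Let $Q=\lceil13\alpha\rceil$, $J\in\mathbb N$ and $n\ge2F^2Q^J$. Consider datasets with $n$ rows, hull $P$, and all counts equal to $1$.

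(a) One such dataset has total sensitivity at least $(F-2)J/2$, and every $w\ge0$ for which $f_w$ has distortion $\alpha$ on it has at least $(F-2)J$ nonzero entries.

(b) A data structure with distortion $\alpha$ for all such datasets needs $\Omega(FJ)$ bits.

**Corollary 6.2.** Fix $p\ge1$ and $\varepsilon\in(0,1/2]$. For every such $P$ and every $N\ge20F^3$, the worst-case size of a smallest full $\varepsilon$-coreset, over datasets with hull $P$ and total mass $N$, is $\Theta(F\log N)$. The same holds for the total sensitivity. The constants do not depend on $d$ or $P$.

The complexity parameter of [9] is $\rho=\sup_\beta\sum_i|x_i\beta|^p/\sum_i|x_i\beta-y_i^{1/p}|^p$. Assuming it small does not help: adding a zero-count copy of each row forces $\rho\le2$ and preserves Theorem 6.1 (Appendix E).[^1]

[^1]: This duplication also shows that the $\log\log(1/\eta)$ dependence in [9, Section 3.3] cannot hold as stated. Apply it to their circle instance, whose queries lie in $D(e^{-n^2}/2)$. Each positive-count row has a query giving it loss at least $n^2$ and every other row loss $O(\log n)$. The query $e_1$ bounds the total coreset weight by $O(n)$, so for large $n$ all these rows are needed. We use no upper bound from [9].

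## 7 Concluding remarks

The number of faces of the hull determines the worst-case cost of approximating the Poisson loss on its whole domain. Our bounds match for constant $\varepsilon$, and we leave the optimal dependence on $\varepsilon$ open. The upper bound is an existence result, with no claim about running time.

The logarithmic form of the singularity matters. Consider the loss $z+1/z$, the triangle with vertices $(1,0,0),(1,1,0),(1,0,1)$, and the additional rows $x_i=(1,\delta^i,\delta^{n+1-i})$ for $i\in[n]$. The query $(\delta^{n+1},\delta^{n+1-j},\delta^j)^T$ takes the value $\delta^{n+1}$ at the first vertex, $3\delta^{n+1}$ at $x_j$, and values in $[\delta^n,3]$ at all other rows. As $\delta\to0$, the share of $x_j$ in the loss tends to $1/4$. For a pole, the total sensitivity can therefore be linear even inside a triangle.

## A Details on the probabilistic tools

Let $\gamma$ denote standard Gaussian measure.

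**Fact A.1 (Dudley's inequality [15, Section 8.1]).** Let $\mathcal T\subset\mathbb R^n$ contain $0$ and have Euclidean covering numbers $\mathcal N(r)$. Then $\mathbb E\sup_{x\in\mathcal T}|\langle\xi,x\rangle|\le C\int_0^\infty\sqrt{\log\mathcal N(r)}\,dr$.

**Fact A.2 ([6], [15, Section 8.3]).** The sets $\{i:r_i>0\}$, $r\in W$, have VC dimension at most $\dim W\le d+1$. In $L_2$ of any measure of total mass at most $1$, their indicators have a $1/k$-net of size $(2k)^{Cd}$ for every $k\ge1$. Hence, by Fact A.1, every $c\in\mathbb R^n$ satisfies
$$\mathbb E\max_{r\in W}\Big|\sum_{i:r_i>0}\xi_ic_i\Big|\le C\sqrt d\,\|c\|_2.$$

**Fact A.3 ([13]).** Closed symmetric convex sets $K,K'$ satisfy $\gamma(K\cap K')\ge\gamma(K)\gamma(K')$.

**Fact A.4 (cf. [5]).** Let $K\subseteq\mathbb R^q$ be closed, symmetric and convex, with $\gamma(K)\ge e^{-q/8}$. Then $2K$ contains a vector in $\{0,\pm1\}^q$ with more than $q/8$ nonzero entries.

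*Proof.* For $x\in\{\pm\frac12\}^q$, symmetry gives $\gamma(K+x)\ge e^{-\|x\|_2^2/2}\gamma(K)\ge e^{-q/4}$. Some point thus lies in at least $2^qe^{-q/4}$ of these translates. By Hoeffding's inequality, a Hamming ball of radius $q/8$ has at most $2^qe^{-9q/32}$ elements. So there are intersecting translates whose centers $x,x'$ differ in more than $q/8$ places. Then $x-x'\in2K$. ∎

## B Proofs for the Poisson $p$th-root-link model

**Proof of Lemma 2.1.** Bernoulli's inequality gives $\phi(z)\ge z-1-\log z$. The right side is at least $(z-2)_+/2$ and at least $(-\log z-1)_+$. Also $z^p\ge(z-2)_+$. Writing $f=f(X\beta)$, we obtain
$$H(t)\le2f,\qquad\sum_{i\in I_+}\mu_i(\ell_i-1)_+\le f,\qquad\text{and hence}\qquad\int_1^\infty T_t\le4f.$$
Fix $k$. The numbers $\delta=v/(8k)$, $v\in\mathcal V$, form a doubling sequence and are at least $\delta_0\ge2$. Since $T_t$ is nonincreasing, $vT_t(\delta)\le16k\int_{\delta/2}^\delta T_t$. Thus $\sum_vvT_t(v/(8k))\le64kf$. Multiply by $k^{-2}$ and sum over powers of two. ∎

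**Proof of Lemma 2.2.** Let $\zeta(x)=x^2$ on $[0,1]$ and $\zeta(x)=x^p$ for $x>1$. The ratio $\phi(z)/\zeta(|z-1|)$ is continuous and positive for $z\ne1$. Its limits at $0,1,\infty$ are $\infty,p^2/2,1$. Hence $\zeta(|z-1|)\le C_p\phi(z)$.

Put $a=2d|z-1|$. If $a\le1/2$, then $\psi=\phi$ on the range of integration. Since $\phi'(1)=0$, the integral is at most $C_pa^2$. If $a>1/2$, the part over $(0,1)$ is at most $1+pv_0$, and the rest is at most $(1+a)^p$. In both cases the integral is at most
$$C_pv_0\zeta(a)\le C_pv_0(2d)^{p+1}\zeta(|z-1|).\qquad∎$$

## C Proofs for coreset construction

**Proof of Lemma 3.1.** Suppose $t\ne0$. The corresponding linear function is nonnegative on $P$, and its zero set in $P$ is a face $E_1\ne P$, possibly empty. By (3), $\nu_{E_1}$ has the same support as $t$. Subtract the largest multiple of $\nu_{E_1}$ that keeps $t$ nonnegative. Since $H$ is monotone, the remainder is in $K_m$, and it vanishes on a strictly larger face. Iterating gives
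$$t=\sum_{j=1}^q\lambda_j\nu_{E_j},\qquad\lambda_j>0,\qquad E_1\subsetneq\dots\subsetneq E_q\ne P,\qquad q\le d.$$
For $t=0$, take the empty sum. Each summand lies between $0$ and $t$, and therefore belongs to $K_m$.

Let $G_l=E_j$ for the first $j$ with $\lambda_j\ge\theta_l$, and let $G_l=P$ if there is none. Then $\theta_l\nu_{G_l}\le t$.

If $\lambda_j\ge\theta_l$, then $E_j\supseteq G_l$, so both $\nu_{E_j}$ and $\lambda_j\nu_{E_j}$ belong to $K_{G_l,m}$. In every case $\nu_{E_j}\in K_{\emptyset,m}$. Thus (3) gives
$$\lambda_j\nu_{E_j}\le\begin{cases}d\min\{1,\lambda_j\}\,\nu_{G_l}&\text{if }\lambda_j\ge\theta_l,\\ d\,\theta_l\,\nu_\emptyset&\text{if }\lambda_j<\theta_l.\end{cases}$$
Summing with $l$ fixed proves the first upper bound. For the second, use for each $j$ the least $l\in[L]$ with $\lambda_j\ge\theta_l$, so that $\min\{1,\lambda_j\}\le\theta_{l-1}$. If there is no such $l$, use the second case with $l=L$. ∎

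**Proof of Lemma 3.2.** Put $\delta=v/(8k)\ge\delta_0$, so that $e^\delta\ge3k_0^4\ge3d^2$. Since $H$ is convex and $H(0)=0$,
$$H(e^{-2\delta}t)\le e^{-2\delta}H(t)\le e^{-\delta}m\le m/k_0^4.$$
Apply Lemma 3.1 to $e^{-2\delta}t$, with $L=4k$ and $\theta_l=e^{-4l\delta}$. Note that $\theta_L=e^{-2v}$. Write
$$a_l=-\log\nu_{G_l,m},\qquad\tilde\ell=\min_l(4l\delta+a_l).$$
Taking logarithms gives $\ell_i\le\tilde\ell_i$ for all $i$. For $i\notin Z_m$, it also gives
$$\ell_i\ge\min\{a_l(i),4\delta\}-3\delta,\qquad\ell_i\ge\min\{\tilde\ell_i,2v\}-7\delta. \tag{5}$$

By the first inequality in (5), the set $\{i\in I_+:a_l(i)\ge4\delta\}$ lies in $Z_m\cup\{i\in I_+:\ell_i\ge\delta\}$. Its mass is at most $m/k_0^4+T_t(\delta)/2<m$. It is a sublevel set of $\nu_{G_l,m}$ in $I_+$, so
$$\{i\in I_+:a_l(i)\ge4\delta\}\subseteq A_{G_l,m}. \tag{6}$$
If $h_{t,v}(i)>0$, then $8\delta\le v<\ell_i\le4\delta+a_1(i)$. Now (6) proves (i).

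For (ii), take $i$ as in the statement. By (3), $\nu_{G_l,m}(i)\le3d$, so $a_l(i)\ge-\delta$. For $l\notin S$, (6) gives $a_l(i)<4\delta$. Replacing each $a_l$ by $b_l$ therefore moves $\tilde\ell_i$ by at most $4\delta$. By (5) and $\ell_i\le\tilde\ell_i$, the numbers $\ell_i$ and $\tilde\ell_i$ differ by at most $7\delta$ after truncation at $2v$. The function $\operatorname{cl}$ is $1$-Lipschitz and constant on $[2,\infty]$. The total error is thus at most $11\delta/v\le2/k$. ∎

**Proof of Lemma 3.3.** For each $i\in I$, take $\mu_i$ copies of the nonzero functional $r\mapsto r_i$ on $W$. Remove a spanner of the remaining copies, and do this $m$ times or until none remain. Each round removes at most $d+1\le2d$ copies. Let $B_{I,m}$ be the set of indices with no copy left. Its mass is at most $2dm$.

If $i\notin B_{I,m}$, a copy of $i$ was present in all $m$ rounds. For each $r\in W$, each of the $m$ disjoint spanners then contains a copy of some $j$ with $2d|r_j|\ge|r_i|$. ∎

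**Proof of Lemma 3.4.** Put $\varepsilon=\|\chi\|_*$ and $f=f(X\beta)$. The constants in (1) contribute at most $\varepsilon\|\kappa\|_1\le\varepsilon f$.

*The nonsingular terms.* Fix $I\in\{I_0,I_+\}$, $r\in W$ and $x>0$. Let $R$ be $\{i\in I:r_i>x\}$ or $\{i\in I:r_i<-x\}$, and put $\omega(x)=\mu\{j\in I:2d|r_j|>x\}$. If $R$ is nonempty, then $1\le\omega(x)\le N$, so there is a level $m\in(\omega(x),2\omega(x)]$. Lemma 3.3 forces $R\subseteq B_{I,m}$. Therefore
$$\Big|\sum_{i\in R}\chi_i\mu_i\Big|\le\frac{4d\varepsilon}\Lambda\,\omega(x). \tag{7}$$
For $I=I_0$ and $r=t$, integrating (7) against $px^{p-1}$ gives
$$\Big|\sum_{i\in I_0}\chi_it_i^p\Big|\le\frac{4d(2d)^p\varepsilon}{\Lambda}\sum_{j\in I_0}t_j^p\le C_p\varepsilon f.$$
For $I=I_+$, take $r=t-\mathbf 1$ and use
$$\psi(z)=\int_1^\infty\psi'(x)\mathbf 1[z>x]\,dx-\int_0^1\psi'(x)\mathbf 1[z<x]\,dx.$$
By (7), Lemma 2.2 and the choice of $\Lambda$,
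$$\Big|\sum_{i\in I_+}\chi_i\mu_i\psi(t_i)\Big|\le\frac{4d\varepsilon}\Lambda\int_0^\infty|\psi'(x)|\,\omega(|x-1|)\,dx\le C_p\varepsilon f.$$

*The singular term.* By (2) and Lemma 2.1, it suffices to prove $|\sum_i\chi_i\mu_ih_{t,v}(i)|\le2\varepsilon T_t^*(v)$ for each $v\in\mathcal V$.

- If $T_t^*(v)<1$, no $i\in I_+$ has $\ell_i\ge v/8$, so $h_{t,v}=0$.
- If $1\le T_t^*(v)\le N$, take the level $m\in(T_t^*(v),2T_t^*(v)]$. Lemma 3.2(i) with $k=1$ gives $h_{t,v}\in\mathcal H_{G_1,m}$. The error is at most $\varepsilon m$.
- If $T_t^*(v)>N$, write $h_{t,v}$ as the average over $x\in[0,1]$ of the indicators of $\{i\in I_+:t_i<e^{-(1+x)v}\}$. Since $B_{I_+,m}=I_+$ at the largest level, the error is at most $\varepsilon N/\Lambda\le\varepsilon T_t^*(v)$. ∎

**Proof of Lemma 3.5.** If $\pi$ occurs at least $c$ times in the list, then
$$\sum_iu_i^2\pi(i)^2\le(\sigma/c)\langle u,\pi\rangle\le2\sigma/c.$$
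This settles $\|\cdot\|_\kappa$. With Fact A.2 and $c\ge d\Lambda^2$, it also settles $\|\cdot\|_{I,m}$.

Now fix $A=A_{G,m}\neq\emptyset$ with $m\le2N$, and define
$$|h|_A^2=\frac1{2\sigma m^2}\sum_{i\in A}u_i^2\mu_i^2h(i)^2.$$
Let $m'$ be a level, and let $c_i$ count the faces $G'$ with $i\in A_{G',m'}$. Then $s_i\ge c_i\mu_i/m'$, so $c_iu_i\mu_i\le\sigma m'$. Also $\sum_{i\in A}u_i\mu_i\le2m$. It follows that
$$\sum_{G'}|\mathbf 1_{A_{G',m'}}|_A^2\le m'/m. \tag{8}$$
The case $m'=m$ shows that $|\mathbf 1|_A\le1$ and that $u_i\mu_i\le\sigma m$ on $A$. Hence
$$|\mathbf 1_{Z_{m'}}|_A^2\le\frac1{2m}\sum_{i\in Z_{m'}}u_i\mu_i\le\frac{\mu(Z_{m'})}m\le\frac{m'}{mk_0^4}. \tag{9}$$

We claim that for every $k\in\{1,2,4,\dots\}$, the class $\mathcal H_{G,m}$ is covered by $\exp(Ck^{3/2}\log(2k))$ balls of $|\cdot|_A$-radius $4/k$.

*Case $k\le k_0$.* Take the level $m'=k^2m$. Call a face $G'$ *heavy* if $|\mathbf 1_{A_{G',m'}}|_A^2\ge k^{-3}$. By (8), at most $k^5$ faces are heavy.

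Let $h_{t,v}\in\mathcal H_{G,m}$. Then $T_t(v/(8k))\le k^2T_t^*(v)<m'$. Apply Lemma 3.2(ii) at level $m'$, with $S=\{l:G_l\text{ is heavy}\}$. Both $h_{t,v}$ and $\hat h$ take values in $[0,1]$, so (9) yields
$$|h_{t,v}-\hat h|_A^2\le\frac4{k^2}+\frac{k^2}{k_0^4}+\frac{4k}{k^3}\le\frac9{k^2}.$$
The function $\hat h$ is determined by $v$ and a word of length $4k$, each letter being a heavy face or a blank. There are at most $(k^5+1)^{4k}$ words.

For a fixed word, $\hat h$ is pointwise nonincreasing in $v$, because $b_l\ge0$. Any two such functions $\hat h\ge\hat h'$ satisfy $|\hat h-\hat h'|_A^2\le|\hat h|_A^2-|\hat h'|_A^2$. Splitting the range $[0,1]$ of $|\hat h|_A^2$ into $k^2$ equal intervals thus gives a $1/k$-net of size at most $k^2$. Including a ball around $0$, we need at most $1+k^2(k^5+1)^{4k}$ balls.

*Case $k>k_0$.* On $A$, the window $h_{t,v}$ is uniformly within $1/k$ of $\frac1k\sum_{l=1}^k\mathbf 1[t_i<e^{-(1+l/k)v}]$. Approximate each indicator using Fact A.2. This gives a cover by $(2k)^{Cdk}$ balls of radius $2/k$. Since $d\le\sqrt k$, the claim follows.

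The class has radius at most $1$, so Fact A.1 gives
$$\mathbb E\|\xi\circ u\|_{G,m}\le C\sqrt{2\sigma}\sum_{k\in\{1,2,4,\dots\}}k^{-1/4}\sqrt{\log(2k)}\le C\sqrt\sigma.\qquad∎$$

**Proof of Lemma 3.6.** Add the seminorms $|\langle\cdot,\pi\rangle|$, for $\pi$ in the list, to the test seminorms. There are now at most $2M$. By Lemma 3.5 and the first line of its proof, there is an absolute constant $\Gamma$ such that each satisfies $\mathbb E\|\xi\circ u\|\le\Gamma\sqrt\sigma$ for all $\sigma$-light $u$.

Start with $w=\mathbf 1$. We maintain $w\ge0$ and $\|w-\mathbf 1\|\le\varepsilon$ for all these seminorms. In particular, $\langle w,\pi\rangle\le2$ for each $\pi$ in the list, and $\langle w,s\rangle\le2M$.

Suppose the support of $w$ has size $q>C_0M/\varepsilon^2$, where $C_0$ is a large constant. Put $\sigma=4M/q$. The set $U$ of support indices with $w_is_i\le\sigma$ has size at least $q/2$, and $u=w\circ\mathbf 1_U$ is $\sigma$-light. By Markov's inequality, each set
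$$\{\chi\in\mathbb R^U:\|\chi\circ u\|\le2\Gamma\sqrt\sigma\}$$
has Gaussian measure at least $1/2$. By Fact A.3, their intersection $K$ has measure at least $4^{-M}\ge e^{-|U|/8}$.

Take $\chi\in2K\cap\{0,\pm1\}^U$ from Fact A.4. After possibly negating it, at least $q/32$ of its entries equal $-1$. Replace $w$ by $w+\chi\circ u$. The weights stay nonnegative, the support shrinks to at most $31q/32$, and each seminorm of $w-\mathbf 1$ grows by at most $8\Gamma\sqrt{M/q}$.

Repeat while $q>C_0M/\varepsilon^2$. Since $q$ decreases geometrically, the increments up to any step sum to at most $C\Gamma\varepsilon/\sqrt{C_0}\le\varepsilon$. The invariant is therefore maintained. ∎

## D Proofs for main approximation result

**Proof of Theorem 4.1.** Apply Lemma 3.6 with accuracy $\varepsilon/C_p$, and then Lemma 3.4 to $\chi=w-\mathbf 1$. The size bound follows from (4).

For the sensitivities, note that $\mathbf 1_{\{i\}}/s_i$ is $1$-light. Lemma 3.5 bounds every test seminorm of $\mathbf 1_{\{i\}}$ by $Cs_i/\mathbb E|\xi_i|$. Lemma 3.4 then gives $\varsigma_i\le C_ps_i$. Sum over $i$ using (4). ∎

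**Proof of Corollary 4.2.** Take a full $\varepsilon/2$-coreset, and add weight $\varepsilon/2$ to one row at each vertex of $P$. This adds at most $F$ points and increases the loss by at most $\varepsilon f(X\beta)/2$. The result is a full $\varepsilon$-coreset with hull $P$. Any $(1+\varepsilon)$-approximate minimizer $\tilde\beta$ of its loss satisfies
$$f(X\tilde\beta)\le\frac{(1+\varepsilon)^2}{1-\varepsilon}\inf_{\beta\in D(0)}f(X\beta).\qquad∎$$

## E Proofs for lower bounds

**Proof of Theorem 6.1.** Fix a relative interior point $o$ of $P$. For each of the $F-2$ nonempty proper faces $G$, choose a relative interior point $c_G$. Also choose $\beta_G$ such that $x\beta_G\ge0$ on $P$, with equality exactly on $G$. For $j\in[J]$ and a parameter $\lambda>0$, define
$$n_j=n_{\rm ext}Q^{J+1-j},\qquad a_{G,j}=Q^{2j}(nQ^{2J})^{\dim G},\qquad\delta_{G,j}=e^{-\lambda a_{G,j}},$$
$$x_{G,j}=(1-\delta_{G,j})c_G+\delta_{G,j}\,o,\qquad\beta_{G,j}=\beta_G+\delta_{G,j}\,e_1\in D(0).$$
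The dataset contains each vertex once and, for each pair $(G,j)$, a *group* of $n_j$ copies of $x_{G,j}$. This uses at most $2F^2Q^J$ rows. Fill the remaining rows with $o$.

If $G'\subseteq G$, then $x_{G',j'}\beta_{G,j}=\delta_{G',j'}\,o\beta_G+\delta_{G,j}$, where $o\beta_G>0$. Otherwise, this product has the positive limit $c_{G'}\beta_G$ as $\lambda\to\infty$. Hence
$$\lim_{\lambda\to\infty}\frac{g_1(x_{G',j'}\beta_{G,j})}{p\lambda}=\mathbf 1[G'\subseteq G]\,\min\{a_{G',j'},a_{G,j}\}.$$
The corresponding limit is at most $a_{G,j}$ for a vertex, and is $0$ for $o$.

At the query $\beta_{G,j}$, let $L_{G,j}$ be the loss of group $(G,j)$. Let $R_{G,j}$ be the loss of all other groups, the vertices, and $n$ copies of $o$. In the limit, the nonzero contributions to $R_{G,j}/L_{G,j}$ are as follows.

- A group $(G,j')$ with $j'\ne j$ contributes $Q^{-|j-j'|}$, for a total of at most $4/Q$.
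- The vertices contribute at most $n_{\rm ext}/n_j\le1/Q$.
- Groups with $G'\subsetneq G$ have $a_{G',j'}\le a_{G,j}/n$. Together they contribute at most $1/n_j\le1/Q$.

Since $6/Q<1/(2\alpha)$, we can fix $\lambda$ so that
$$2\alpha R_{G,j}<L_{G,j}\qquad\text{for all }(G,j). \tag{10}$$

(a) By (10), the sensitivities in each group sum to at least $1/2$.

Suppose $f_w$ has distortion $\alpha$. At $\beta_{G,j}$ we have $f_w\le2\alpha L_{G,j}$, so group $(G,j)$ has total weight at most $2\alpha n_j$. For a vertex $x$, query $\beta_{\{x\}}+\delta e_1$ and let $\delta\to0$. Only the loss of $x$ diverges, so its weight is at most $\alpha$. Finally, the query $e_1$ bounds the total weight by $\alpha n$.

If group $(G,j)$ had weight zero, these bounds would give
$$f_w(X\beta_{G,j})\le2\alpha R_{G,j}<L_{G,j}\le f(X\beta_{G,j}),$$
a contradiction. Thus all $(F-2)J$ groups meet the support of $w$.

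(b) Replace any collection of groups by copies of $o$. The hull and the number of rows stay the same. If group $(G,j)$ is present, the estimate at $\beta_{G,j}$ is at least $L_{G,j}$. If it is absent, the estimate is at most $\alpha R_{G,j}<L_{G,j}$. The resulting $2^{(F-2)J}$ datasets therefore need distinct encodings. ∎

The proof also applies after adding a zero-count copy of every row. The total weight is then at most $2\alpha n$. We add $n\max_{x\in P}(x\beta_{G,j})^p$ to $R_{G,j}$, and this term stays bounded as $\lambda\to\infty$.

**Proof of Corollary 6.2.** Theorem 4.1 gives the upper bounds. Dividing the weights of a full $\varepsilon$-coreset by $1-\varepsilon$ gives distortion at most $3$. Apply Theorem 6.1 with $n=N$, $\alpha=3$ and $J=\lfloor\log_{39}(N/(2F^2))\rfloor$. Since $F\ge4$ and $N\ge20F^3$, we have $N/(2F^2)\ge\max\{40,N^{1/3}/2\}$. Hence $J\ge1$ and $(F-2)J=\Omega(F\log N)$. ∎
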